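# Sharp dimension bounds in convexity theorems for definite spaces of quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L$ be a linear space of quadratic forms on $\mathbf R^n$ which contains a positive definite form. Suppose that any $k$ forms from $L$, where $k\ge2$, have a convex joint image. We prove that $\dim L$ is at most the sum of the positive terms of the progression $n,\ n-(k-1),\ n-2(k-1),\dots$, and we find all pairs $(k,n)$ for which this bound is attained. For $n>k\ge6$ only one space attains it, up to a linear change of variables: Faybusovich's 27-dimensional octonionic space on $\mathbf R^{17}$, with $k=9$. For every fixed $k$ we determine the largest possible dimension up to $O(n)$, and we do the same for the corresponding problem on solutions of bounded rank. The proofs degenerate $L$ to a matrix realization of a homogeneous cone.

## 1 Introduction

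Any two real quadratic forms have a convex joint image [D]. So do any three complex or five quaternionic Hermitian forms (see [AP], [HJZ]). Faybusovich [F] derived these facts from one rank estimate in Euclidean Jordan algebras, which extends the estimates of Barvinok [B1, B2] and Pataki [Pat]. From the exceptional algebra he obtained a further example: a 27-dimensional space of quadratic forms on $\mathbf R^{17}$, any nine of which have a convex image.

Each of these theorems admits more forms at the price of a smaller space from which to choose them. We ask whether some other space, with no algebraic structure assumed, can do better. Call a space *definite* if it contains a positive definite form, and *$k$-convex* if any $k$ of its members have a convex image. Let $D(n,k)$ be the largest dimension of a definite $k$-convex space on $\mathbf R^n$. For $k\ge2$ we prove (Theorem 2) that

$$D(n,k)\le\sum_{t\ge0}\max\{n-t(k-1),0\}.$$

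For $n>k$, equality holds exactly when $k=2$, or $k\in\{3,5\}$ and $n$ is odd, or $(k,n)$ is $(4,6)$ or $(9,17)$. In the last case the sum is $17+9+1=27$. Among definite spaces, none of the numbers 9, 17, 27 in the octonionic theorem can be improved with the other two fixed. Moreover, these numbers characterize the octonionic space up to a change of variables (Theorem 4).

For fixed $k$ we prove that $D(n,k)=n^2/(2\Delta)+O(n)$, with an explicit integer $\Delta$ whose first values are as follows.

| $k$ | 2 | 3 | 4–5 | 6–8 | 9 | 10–14 | 15 | 16–20 |
|---|---|---|---|---|---|---|---|---|
| $\Delta$ | 1 | 2 | 4 | 8 | 9 | 16 | 18 | 25 |

This is the rank one case of Theorem 3, which treats solutions of any fixed rank.

The closest earlier extremal result known to us is due to Li and Poon [LP]. They found the largest size of a linearly independent family of Hermitian matrices whose entire joint numerical range is convex. Sufficient conditions for convexity based on repeated blocks appear in [Be] and [WK]. We know of no earlier estimate of the present kind for arbitrary definite $k$-convex spaces. The sum displayed above also occurs in Zak's bound for smooth complex projective varieties with secant defect $k-1$ [Z, Chapters V, VI]. Our result is a real convex analogue of that bound. We do not use it, and the varieties arising here may be singular.

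Section 2 fixes notation and shows that $k$-convexity survives passage to a definite limit. Section 3 shows that every definite space has a limit which realizes a homogeneous cone. The dimension estimates are proved in Section 4, and Section 5 constructs spaces attaining them. Section 6 characterizes the octonionic space.

## 2 Definite spaces of quadratic forms

We use the following conventions.

- $k\ge2$ and $r\ge1$ are integers.
- A real symmetric matrix $A$ is identified with the form $A[x]=x^TAx$. We write $A\succeq0$ if it is positive semidefinite.
- A *space* is a linear space $L$ of such matrices of size $n$. The space of restrictions of its forms to a subspace $W\subset\mathbf R^n$ is $L|_W$.
- The spaces $g^TLg$, $g\in GL(n,\mathbf R)$, form the *congruence class* of $L$. Limits of spaces are taken in the Grassmannian.
- $L$ has *property $(k,r)$* if for all $A_1,\dots,A_k\in L$ and $X\succeq0$ there is $Y\succeq0$ of rank at most $r$ with $\mathrm{Tr}(A_iY)=\mathrm{Tr}(A_iX)$ for all $i$.
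- $D_r(n,k)$ is the largest dimension of a definite space with property $(k,r)$.
- $\varphi_\delta(m)=m+\delta m(m-1)/2$ and $\Phi_d(n)=\sum_{t\ge0}\max\{n-td,0\}$.

The image of a homogeneous quadratic mapping is a cone, so it is convex if and only if it is closed under addition. Hence property $(k,1)$ is $k$-convexity, and $D_1=D$. More generally, $L$ has property $(k,r)$ if and only if the space $L\otimes I_r$ on $\mathbf R^{nr}$ is $k$-convex. These properties pass to subspaces of $L$ and to congruent spaces.

The following result, contained in Theorems 3 and 4 of [F], is needed only for the examples.

**Proposition 1** *Let $V$ be a simple Euclidean Jordan algebra of degree $\delta$, and let $\rho\ge1$ be an integer. Suppose that a system of $\ell$ linear equations has a solution in the cone of squares of $V$. If $\ell<\varphi_\delta(\rho+1)$, it has a solution of rank at most $\rho$ in this cone. The same holds for $\ell=\varphi_\delta(\rho+1)$, provided that $\mathrm{rank}(V)\ge\rho+2$ and the solutions in the cone form a bounded set.*

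**Lemma 1** *A definite space which is a limit of $k$-convex spaces is $k$-convex.*

**Proof** Let $L_\nu\to L$, and let $P\in L$ be positive definite. Take $A_1,\dots,A_k\in L$ and $X\succeq0$, and put $b_i=\mathrm{Tr}(A_iX)$. We must solve the equations $A_i[x]=b_i$. If $b=0$, take $x=0$. Otherwise an invertible linear change of the $A_i$ makes $b=(0,\dots,0,1)$. Choose $\epsilon>0$ so that $B=A_k-\epsilon P$ satisfies $\mathrm{Tr}(BX)>0$.

Choose $A_i^\nu,B^\nu,P^\nu\in L_\nu$ converging to $A_i,B,P$, where $i<k$. Subtracting from $A_i^\nu$ a multiple of $P^\nu$ which tends to zero, we arrange that $\mathrm{Tr}(A_i^\nu X)=0$. For large $\nu$, the $k$-convexity of $L_\nu$ gives a unit vector $x_\nu$ with $A_i^\nu[x_\nu]=0$ for $i<k$ and $B^\nu[x_\nu]>0$. A limit point $x$ satisfies $A_i[x]=0$ for $i<k$ and $A_k[x]\ge\epsilon P[x]>0$. A multiple of $x$ is the required solution. ⋄

Let $g_t$ multiply a subspace $Y\subset\mathbf R^n$ by $t>0$ and fix $Y^\perp$ pointwise. The Plücker coordinates of $g_tLg_t$ are polynomials in $t$, so $\lim_{t\to0}g_tLg_t$ exists. We call it the *contraction of $L$ along $Y$*. It is invariant under all $g_t$. It contains every member of $L$ with range in $Y$. It also contains $ELE$, where $E$ is the orthogonal projection onto $Y^\perp$.

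**Corollary 1** *Let $L$ be definite and $k$-convex, and let $W\ne0$ be the kernel of some $A\in L$ with $A\succeq0$. Then $L|_W$ is definite and $k$-convex. If $\dim L|_W>\dim W$, then $\dim L|_W>k$.*

**Proof** The contraction along $W^\perp$ contains $A$ and a copy of $L|_W$. It is therefore definite, and Lemma 1 gives the first assertion. If $\dim L|_W\le k$, a basis of $L|_W$ maps $W$ onto a convex cone with nonempty interior. This requires $\dim W\ge\dim L|_W$. ⋄

## 3 Degeneration to a homogeneous cone

Let $\mathbf R^n=U_1\oplus\dots\oplus U_m$ be an orthogonal decomposition into nonzero subspaces, with projections $E_i$. We extend linear maps $U_i\to U_j$ by zero to $\mathbf R^n$. Suppose that subspaces $V_{ij}\subset\mathrm{Hom}(U_i,U_j)$, $i<j$, satisfy

$$V_{jl}V_{ij}\subset V_{il},\qquad V_{jl}^TV_{il}\subset V_{ij}\qquad(i<j<l),\tag{1}$$

$$a^Ta\in\mathbf RE_i\qquad(a\in V_{ij}).\tag{2}$$

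The span of the $E_i$ and of all $a+a^T$, $a\in V_{ij}$, will be called a *Vinberg space*. These are Ishi's matrix realizations [I], [GI] of the homogeneous cones studied by Vinberg [V].

**Theorem 1** *The closure of the congruence class of any definite space contains a Vinberg space.*

**Proof** The definite spaces of a given dimension form an open subset $\mathcal D$ of the Grassmannian. Each congruence class $\mathcal C$ is semialgebraic, so $\dim(\overline{\mathcal C}\setminus\mathcal C)<\dim\mathcal C$ by [BCR, Proposition 2.8.13]. Among the definite classes in the closure of the given class, choose one of least dimension. It is closed in $\mathcal D$. We show that this class $\mathcal C$ contains a Vinberg space.

(i) Call $L$ *graded* by a decomposition $U_1\oplus\dots\oplus U_m$ if it contains all $E_i$ and is invariant under congruence by the group $H=\{\sum t_iE_i:t_i>0\}$. A graded space is the direct sum of its diagonal blocks and its symmetric pairs of off-diagonal blocks, since the characters $t_it_j$, $i\le j$, are distinct. Any space containing $I$ is graded with $m=1$. Choose $L\in\mathcal C$ and a grading with $m$ maximal.

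We claim that $E_iLE_i=\mathbf RE_i$. Otherwise this block contains a nonzero $A\succeq0$ whose range $Y$ is a proper subspace of $U_i$. The contraction along $Y$ contains $A$, all $E_j$ with $j\neq i$, and the projection onto $U_i\cap Y^\perp$. It is definite, so it belongs to $\mathcal C$. It is invariant under $H$ and under scaling of $Y$. After a change of variables in $Y$ which turns $A$ into the projection onto $Y$, it is graded by $m+1$ subspaces. This contradicts the choice of $m$.

(ii) Let $G=\{g:g^TLg=L\}$, and let $\Omega$ be the cone of positive definite members of $L$. We show that a compact subset of $\Omega$ meets every $G$-orbit in $\Omega$.

The spaces in $\mathcal C$ which contain $I$ form a compact set, because $\mathcal C$ is closed in $\mathcal D$. Since $\mathcal C$ is locally compact, the orbit map $g\mapsto g^TLg$ onto $\mathcal C$ is open. Hence there is a compact set $K\subset GL(n,\mathbf R)$ such that each of these spaces equals $c^TLc$ for some $c\in K$.

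Given $P\in\Omega$, write $P^{-1/2}LP^{-1/2}=c^TLc$ with $c\in K$. Then $g=P^{-1/2}c^{-1}$ belongs to $G$, and $g^TPg=(cc^T)^{-1}$. Thus the compact set $L\cap\{(cc^T)^{-1}:c\in K\}$ meets every orbit.

(iii) The real algebraic group $G$ acts on the manifold of complete flags in $\mathbf R^n$. As before, an orbit of least dimension is closed, hence compact. Taking limits successively along the $m$ commuting coordinate subgroups of $H$, we find a flag in this orbit fixed by $H$. Let $T$ be the identity component of its stabilizer in $G$. Then $H\subset T$. The stabilizer has finitely many components, so $G/T$ is compact. By (ii), $\Omega/T$ is compact.

In an orthonormal basis adapted to the flag, $T$ is a closed group of triangular matrices with positive diagonal. By the Cholesky decomposition it acts freely and properly on $\Omega$. It is a connected Lie group without nontrivial compact subgroups, so it is contractible.

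Thus $\Omega\to\Omega/T$ is a fibre bundle with contractible total space and fibre. Its base is a compact contractible manifold without boundary. The top homology group of such a manifold with coefficients in $\mathbf Z/2$ is nonzero, so the base is a point. Therefore $T$ is transitive on $\Omega$. Denoting its Lie algebra by $\mathfrak t$ and differentiating the action at $I$, we obtain

$$L=\{a+a^T:a\in\mathfrak t\}.\tag{3}$$

(iv) Since $\mathfrak t$ is invariant under conjugation by $H$, it is the sum of its block diagonal part and the spaces $V_{ij}=\mathfrak t\cap\mathrm{Hom}(U_i,U_j)$, $i\ne j$. If $a\in V_{ij}$, then $I+a=\exp a\in T$. Hence $L$ contains

$$(I+a)^TE_j(I+a)=E_j+a+a^T+a^Ta.$$

By (i) this gives (2). In particular, a nonzero $a\in V_{ij}$ is injective on $U_i$.

All members of the $V_{ij}$ are nilpotent, hence strictly triangular, and so are their products. Draw an arrow $i\to j$ when $V_{ij}\ne0$. There is no directed cycle, since a product along it would be both nilpotent and invertible on some $U_i$. Renumber the $U_i$ so that $V_{ij}=0$ for $i>j$. By (i) and (3), $L$ is spanned by the $E_i$ and the matrices $a+a^T$, $a\in V_{ij}$.

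Finally, let $i<j<l$, $a\in V_{ij}$, $b\in V_{jl}$ and $c\in V_{il}$. Then $ba=[b,a]\in\mathfrak t$, and

$$b^Tc+c^Tb=b^T(c+c^T)+(c+c^T)b\in L.$$

These two relations give (1). ⋄

**Remark** The link between closed orbits and cocompact automorphism groups used in (ii) goes back to Benzécri's work on convex bodies [Bz]. The use of a transitive triangular group is Vinberg's [V].

## 4 Dimension estimates

For a Vinberg space put $p_i=\dim U_i$ and $v_{ij}=\dim V_{ij}$. Nonzero members of $V_{ij}$ are injective on $U_i$. Hence $v_{ij}\le p_j$, and

$$v_{ij}>0\ \Rightarrow\ p_i\le p_j,\qquad v_{ij}>0\ \Rightarrow\ v_{il}\ge v_{jl}\ \text{ for all } l>j.\tag{4}$$

**Lemma 2** *Let $i<j<l$ and $v_{ij}=v_{jl}=v_{il}=\delta>0$. Then $\delta\in\{1,2,4,8\}$. If also $p_i=p_j=p_l=p$, then $\delta\in\{1,2,4\}$ and $\delta$ divides $p$.*

**Proof** Composition $V_{jl}\times V_{ij}\to V_{il}$ multiplies the Euclidean norms defined by (2), so the first assertion is Hurwitz's theorem. For the second, identify $U_i,U_j,U_l$ by isometries taken from $V_{ij}$ and $V_{jl}$. These two spaces then contain the identity. By (1) both lie in $V_{il}$, so all three spaces coincide. They form an associative division algebra acting on $\mathbf R^p$, and Frobenius's theorem applies. ⋄

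For $J\subset\{1,\dots,m\}$ let $L_J$ consist of the forms in $L$ which depend only on the variables in $U_J=\bigoplus_{i\in J}U_i$. Put

$$\sigma(J,j)=\sum_{i\in J,\ i<j}v_{ij},\qquad f(J)=\dim L_J=\sum_{j\in J}\bigl(1+\sigma(J,j)\bigr).$$

Call $J$ *free* if there is $x\in U_J$ such that $A[x]>0$ for every nonzero $A\succeq0$ in $L_J$. We call $x$ a *witness*. The empty set is free, and subsets of free sets are free.

**Lemma 3** *Let $J$ be free, and let $j$ exceed all its elements. Then $\sigma(J,j)\le p_j$, and $J\cup\{j\}$ is free if and only if this inequality is strict. If equality holds and $L$ is $k$-convex, then*

$$f(J)+p_j\ge k.\tag{5}$$

**Proof** Put $Z=\bigoplus_{i\in J}V_{ij}$. For $a\in Z$ we have $a^Ta\in L_J$ by (1) and (2). Hence, for any witness $x$, the map $a\mapsto ax$ from $Z$ to $U_j$ is injective. This proves the inequality.

If it is strict, choose a nonzero $y\in U_j$ orthogonal to $Zx$. A positive semidefinite member of $L_{J\cup\{j\}}$ has the form $A=A_0+a+a^T+cE_j$ with $A_0\in L_J$, $A_0\succeq0$, $a\in Z$ and $c\ge0$. We have $A[x+y]=A_0[x]+c|y|^2$. This vanishes only if $A_0=0$ and $c=0$, which forces $A=0$. So $x+y$ is a witness.

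Suppose that equality holds and that $x+y$, with $x\in U_J$ and $y\in U_j$, is a witness for $J\cup\{j\}$. Then $x$ is a witness for $J$, so $y=ax$ for some $a\in Z$. The nonzero form $(E_j-a)^T(E_j-a)\in L_{J\cup\{j\}}$ vanishes at $x+y$, a contradiction.

Finally, let $L$ be $k$-convex. Every set $J'$ with $f(J')\le k$ is free, since some $x\in U_{J'}$ satisfies $A[x]=\mathrm{Tr}A$ for all $A\in L_{J'}$. In the case of equality we therefore have $f(J\cup\{j\})=f(J)+p_j+1>k$. ⋄

**Remark** Inequalities of this kind also govern the Riesz measures of homogeneous quadratic maps; see [GI].

**Theorem 2** *For all $k\ge2$ and $n\ge1$,*

$$D(n,k)\le\Phi_{k-1}(n).$$

*Equality holds if and only if $n\le k$, or $k=2$, or $k\in\{3,5\}$ and $n$ is odd, or $(k,n)\in\{(4,6),(9,17)\}$.*

**Proof** Spaces attaining the bound are given in Section 5. Here we prove the bound and the necessity of the conditions. By Theorem 1 and Lemma 1 it suffices to consider a $k$-convex Vinberg space $L$. Put $d=k-1$.

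(i) Divide $1,\dots,m$ from left to right into free intervals $J_1,\dots,J_s$, each as long as possible. Let $q_t$ be the value of $p_j$ at the first element of $J_t$, and put

$$f_t=f(J_t),\qquad g_t=\sum_{j\in J_t}p_j-f_t=\sum_{j\in J_t}\bigl(p_j-1-\sigma(J_t,j)\bigr).$$

By Lemma 3 the terms of the last sum are nonnegative, and

$$g_t\ge q_t-1\quad(t\le s),\qquad f_t+q_{t+1}\ge d+1\quad(t<s).\tag{6}$$

We have $\dim L=e_1+\dots+e_s$, where $e_t=f_t+\sum_{j>\max J_t}\sigma(J_t,j)>0$. Lemma 3 and (6) give

$$e_t\le f_t+\sum_{j>\max J_t}p_j=n-g_1-\sum_{u<t}(f_u+g_{u+1})\le n-(t-1)d.\tag{7}$$

Summing over $t$ proves the bound.

(ii) Assume now that $\dim L=\Phi_d(n)$ and $n>k$. Then (7) is an equality for every $t$, and $n\le sd$. In particular $s\ge2$, $g_1=0$, and all inequalities in (6) are equalities. We record the consequences:

- (a) $p_j=1+\sigma(J_t,j)$ if $j\in J_t$ is not its first element. Thus $f_t-1$ is the sum of $p_j$ over these $j$.
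- (b) $p_j=\sigma(J_t,j)$ for $j>\max J_t$.
- (c) $f_t+q_{t+1}=d+1$ for $t<s$, and $n=(s-1)d+f_s$. Hence $f_t\le d$ for all $t$.

Write $J_1=\{1,\dots,a\}$. By (5), (b) and (c), we have $p_j\ge q_2$ for every $j>a$. Also $p_1=1$ and $p_1+\dots+p_{a+1}=f_1+q_2=k<n$, so $m\ge a+2$.

(iii) Let $a=1$. Then $q_2=d$. By (a), an interval $J_t$ with $t\geq2$ and more than one element would have $f_t\ge1+d$. Hence all intervals have one element, and (b), (c) give

$$p_1=1,\qquad p_2=\dots=p_m=d,\qquad v_{ij}=d\ \text{ for all } i<j.\tag{8}$$

Here $m\ge3$ and $n=1+d(m-1)$. Lemma 2 shows that $d\in\{1,2,4,8\}$. Applied to the indices $2,3,4$, it also shows that $m=3$ when $d=8$. All these cases are on the list.

(iv) Let $a\ge2$. We first note that

$$v_{ij}>0\quad\text{whenever } i\le a<j\text{ and }p_j=q_2.\tag{9}$$

Otherwise (5) would apply to $J_1\setminus\{i\}$ and $j$, although $f(J_1\setminus\{i\})+p_j<f_1+q_2=k$.

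By (9) and (b), $q_2\ge a$. Put $v=v_{a+1,a+2}$. Then $p_{a+2}=1+v$ if $a+2\in J_2$, and $p_{a+2}=v$ otherwise. Since $p_{a+2}\ge q_2\ge2$, we have $v\ge1$. On the other hand, (4), (9) and (b) give $p_{a+2}\ge av$. It follows that

$$a=2,\qquad v=1,\qquad q_2=p_4=2,\qquad\{3,4\}\subset J_2.$$

Moreover $d=f_1+1=p_2+2$, and $p_2\le p_3=2$ by (4) and (9). So $d$ is 3 or 4.

If $d=3$, then (c) gives $f_t\le2$ for $t<s$. Since $3\le f_2\le d$, we obtain $s=2$ and $n=6$.

If $d=4$, then $f_1=3$, and by (a) no $f_t$ equals 2. Suppose that $f_s=4$. Then $J_s=\{m-1,m\}$, $p_m=3$ and $v_{m-1,m}=2$. By (4), $2\le q_s\le3$, while $q_s=5-f_{s-1}\ne3$. Hence $q_s=q_2$. Now (4), (9) and (b) give $p_m=v_{1m}+v_{2m}\ge4$, a contradiction. Thus $f_s$ is odd, and so is $n$ by (c). ⋄

**Theorem 3** *Fix $k\ge2$ and $r\ge1$, and put*

$$\Delta=\min\{\delta\rho^2:\ \delta\in\{1,2,4\},\ \rho\in\{1,2,\dots\},\ \varphi_\delta(r\rho+1)>k\}.$$

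*Then*

$$D_r(n,k)=\frac{n^2}{2\Delta}+O(n),$$

*where the implied constant depends only on $k$ and $r$.*

**Proof** The lower bound is given in Section 5. For the upper bound, apply Theorem 1 to a definite space $L$ with property $(k,r)$, and apply Lemma 1 to the tensor products with $I_r$. We may thus assume that $L$ is a Vinberg space. Then $L\otimes I_r$ is a $k$-convex Vinberg space with the same numbers $v_{ij}$ and with $rp_i$ in place of $p_i$.

Call a pair $i<j$ *heavy* if $v_{ij}>p_ip_j/\Delta$. Since $v_{ij}\le p_j$, this implies $p_i<\Delta$. We claim that each $j$ is the larger index of at most $C=C(k,r)$ heavy pairs.

If $i<i'<j$ and both $(i,j)$ and $(i',j)$ are heavy, then $v_{ii'}\le p_{i'}<\Delta$. Suppose that $j$ is the larger index of sufficiently many heavy pairs. By Ramsey's theorem there is a set $J$ of $r\Delta+2$ of their smaller indices on which $p_i=p$ and $v_{ii'}=\delta$ are constant.

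If $\delta=0$, then $J$ is free, while $\sigma(J,j)>|J|p_j/\Delta>p_j$. This contradicts Lemma 3.

If $\delta>0$, Lemma 2 gives $\delta\in\{1,2,4\}$ and $p=\delta\rho$ with an integer $\rho<\Delta$. By Lemma 3 the first $\rho$ elements of $J$ form a free set $J'$ for $L$. Therefore

$$p_j\ge\sigma(J',j)>\rho\,p\,p_j/\Delta,$$

that is, $\delta\rho^2<\Delta$. For $L\otimes I_r$, the first $r\rho$ elements of $J$ form a free set, and the next element gives equality in Lemma 3. By (5),

$$\varphi_\delta(r\rho+1)=\varphi_\delta(r\rho)+rp+1>k.$$

These two inequalities contradict the definition of $\Delta$, and the claim follows. Consequently

$$\dim L=m+\sum_{i<j}v_{ij}\le n+\frac1\Delta\sum_{i<j}p_ip_j+C\sum_jp_j\le\frac{n^2}{2\Delta}+(C+1)n.\quad\diamond$$

**Remark** By the Barvinok–Pataki estimate, the space of all symmetric matrices has property $(k,r)$ for $k<\varphi_1(r+1)$. For $k=\varphi_1(r+1)$ we get $\Delta=2$. Thus admitting one more equation at the same rank costs a definite space asymptotically half of the dimension.

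## 5 Spaces attaining the estimates

The following five constructions complete the proofs of Theorems 2 and 3.

1\. Let $V=\mathrm{Herm}(m,\mathbf F)$, where $\mathbf F=\mathbf R,\mathbf C,\mathbf H$ and $m\ge2$, or $\mathbf F=\mathbf O$ and $m=3$. Put $\delta=\dim_{\mathbf R}\mathbf F$. Consider the forms $x\mapsto\langle a,xx^*\rangle$, $a\in V$, on $\mathbf F^{m-1}\times\mathbf R$. The matrices $xx^*$ are exactly the squares of rank at most one; for $\mathbf O$ this is Proposition 21 of [F]. By Proposition 1 the space is $(\delta+1)$-convex. Here $n=1+\delta(m-1)$, and the dimension is $\varphi_\delta(m)=\Phi_\delta(n)$. Thus all these spaces from [F] are extremal once one coordinate is made real. This settles $k=2$, $k=3$ with $n$ odd, and $(k,n)=(9,17)$.

2\. Consider the span of the forms $\langle z_i,z_j\rangle$, where $z_1,\dots,z_m\in\mathbf R^2$ and $z_1$ lies on the first axis. Every positive semidefinite matrix of rank at most two is the Gram matrix of such vectors. Since $5<\varphi_1(3)$, the space is 5-convex. Here $n=2m-1$, and the dimension is $m(m+1)/2=\Phi_4(n)$.

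3\. In the previous example take $m=4$, and require also that $z_2$ lie on the second axis. We obtain a definite space on $\mathbf R^6$ of dimension $9=\Phi_3(6)$. The Gram matrices are now all $X\succeq0$ of rank at most two with $X_{12}=0$. Given four equations, add $X_{12}=0$ as a fifth and apply Proposition 1. This shows that the space is 4-convex.

4\. For $n<k$ take the diagonal forms. For $n=k$ take the span of $\zeta^2,\zeta y_1,\dots,\zeta y_{k-1},|y|^2$ on $\mathbf R\times\mathbf R^{k-1}$. These forms parametrize the boundary of a Lorentz cone in $\mathbf R^{k+1}$. Every line meeting this cone meets its boundary, so the space is $k$-convex.

5\. Let $\delta=\dim_{\mathbf R}\mathbf F$ and $\rho$ attain the minimum in Theorem 3. For large $n$ write $n=\delta\rho m+n'$ with $0\le n'<\delta\rho$. On $\mathbf F^{m\times\rho}\times\mathbf R^{n'}$ consider the definite space of forms

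$$(Z,z)\mapsto\langle a,ZZ^*+|z|^2e_{11}\rangle,\qquad a\in\mathrm{Herm}(m,\mathbf F),$$

where $e_{11}$ is a diagonal matrix unit. The matrices paired with $a$ are positive semidefinite. Sums of $r$ of them include all positive semidefinite matrices of rank at most $r\rho$. By Proposition 1 the space has property $(k,r)$. Its dimension is $\varphi_\delta(m)=n^2/(2\Delta)+O(n)$.

**Remark** Obtaining convexity for Gram matrices from a rank estimate, as in examples 2 and 5, is Barvinok's method [B1].

**Remark** Suppose that $I\in L$ and that any $k$ forms from $L$ map the unit sphere onto a convex set, as in Brickman's theorem [Br] and Proposition 5 of [F]. Then $L$ is $k$-convex, so our upper bounds apply. Examples 1–3 with $n>k$, and example 5 with $r=1$ and $m\ge\rho+2$, have this stronger property. To see this, add the trace equation and use both parts of Proposition 1. Hence Theorem 2 for $n>k$ and Theorem 3 for $r=1$ also hold for images of the sphere.

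For three forms the remaining values can be found exactly.

**Proposition 2** *$D(n,3)=(n+1)^2/4$ for odd $n$, and $D(n,3)=n^2/4+1$ for even $n$.*

**Proof** The odd case is part of Theorem 2. Let $n$ be even. Adjoining the square of a new variable to an extremal space on $\mathbf R^{n-1}$ gives the lower bound, since it adds a ray to each image.

Conversely, let $L$ be a 3-convex Vinberg space, and let $a$ be the number of indices with $p_i=1$. By (5), $v_{ij}=0$ for any two such indices, so they form a free set. By (4) and Lemma 3, the blocks involving them contribute at most $n$ to $\dim L$. For the other indices, $v_{ij}\le p_j\le p_ip_j/2$ and $1\le p_i^2/4$. So the remaining blocks contribute at most $(n-a)^2/4$. This proves the upper bound if $a=0$ or $a\ge2$.

If $a=1$, some $p_j\ge3$ is odd. If $i<j$ and $p_i\ge2$, then $v_{ij}\le p_j-1$. Indeed, otherwise the maps $b\mapsto bx$ from $V_{ij}$ to $U_j$, with $x$ in a plane of $U_i$, would form a real pencil of odd size whose nonzero members are all invertible. It follows that, for every $i\ne j$ with $p_i\ge2$, the bound $p_ip_j/2$ for this pair can be lowered by $p_i/2$. The total saving is at least

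$$\frac{n-1-p_j}2+\frac{p_j^2}4-1\ge\frac n2-\frac34.$$

Hence $\dim L\le n+(n-1)^2/4-n/2+3/4=n^2/4+1$. ⋄

## 6 The exceptional 27-dimensional space

Write points of $\mathbf R^{17}$ as $(\zeta,y)$, with $\zeta\in\mathbf R$ and $y=(u,v)\in\mathbf O^2$. Let $M_0$ be the 10-dimensional space of forms

$$\alpha|u|^2+\beta|v|^2+2\langle au,v\rangle,\qquad\alpha,\beta\in\mathbf R,\ a\in\mathbf O.$$

The octonionic space $L_{\mathbf O}$ of example 1 is spanned by $M_0$, $\zeta^2$ and the forms $\zeta\langle c,y\rangle$, $c\in\mathbf O^2$.

The nonzero singular positive semidefinite forms in $M_0$ are the positive multiples of $|v-au|^2$ and of $|u|^2$. Their kernels $\{v=au\}$ and $\{u=0\}$ are the *octonionic lines*. Exchanging $u$ and $v$ preserves $M_0$ and permutes these lines. A form is *scalar* on a subspace if it is a multiple of $|y|^2$ there. Every member of $M_0$ is scalar on every octonionic line. For the standard facts about octonions and Clifford algebras used below, see [Ha].

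**Theorem 4** *Every definite 9-convex space of dimension 27 on $\mathbf R^{17}$ is congruent to $L_{\mathbf O}$.*

We use the following lemma, whose proof comes after that of the theorem.

**Lemma 4** *(a) A quadratic form on $\mathbf O^2$ which is scalar on every octonionic line belongs to $M_0$.*

*(b) Let $S:\mathbf O^2\to\mathbf O^2$ be a homogeneous quadratic mapping. Suppose that $\langle c,S(y)\rangle$ is scalar on $\Lambda$ whenever $\Lambda$ is an octonionic line and $c\perp\Lambda$. Then there is a real linear form $\lambda$ such that all real components of $S(y)-\lambda(y)y$ belong to $M_0$.*

**Proof of Theorem 4** Let $L$ be such a space.

(i) Put $L^x=\{A\in L:Ax=0\}$. Call $x$ *regular* if $Lx=\mathbf R^{17}$ and $L^x$ contains a positive semidefinite matrix of rank 16. Where $A\mapsto Ax$ is surjective, its kernel depends smoothly on $(L,x)$. So regularity is an open condition on this pair.

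By Theorem 1, Lemma 1 and the proof of Theorem 2, spaces congruent to $L$ converge to a Vinberg space satisfying (8) with $d=8$ and $m=3$. A nonzero vector of $U_1$ is regular for that space. Hence $L$ has a regular vector $x$.

Choose coordinates $(\zeta,y)$ in which $x=(1,0)$ and the 10-dimensional space $M=L^x$ contains $|y|^2$. Then $L$ is spanned by $M$ and by forms

$$\zeta^2+S_0(y),\qquad2\zeta\langle c,y\rangle+\langle c,S(y)\rangle\quad(c\in\mathbf R^{16}),\tag{10}$$

where $S_0$ is a quadratic form and $S$ is a quadratic mapping. The contraction $L'$ of $L$ along $\{\zeta=0\}$ is spanned by $M$, $\zeta^2$ and all $\zeta\langle c,y\rangle$. It is 9-convex by Lemma 1.

(ii) We show that $M$ may be taken to be $M_0$. Regard $M$ as a space on $\mathbf R^{16}$, and choose a singular $A\succeq0$ in $M$ whose kernel $\Lambda$ has the least dimension $p$. Every $B\in M$ is scalar on $\Lambda$. Otherwise, by first-order perturbation theory, the least eigenvalue of $A+\epsilon B$ would have multiplicity less than $p$ for small $\epsilon>0$. Subtracting a multiple of $|y|^2$ would then contradict the choice of $A$.

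Hence $L'|_{\mathbf R\oplus\Lambda}$ has dimension $p+2$, and Corollary 1 gives $p\ge8$. Apply this to the least and the greatest eigenvalue of a nonscalar member of $M$. Such a member has exactly two eigenvalues, each of multiplicity 8. So the traceless members of $M$ have scalar squares, and they are spanned by nine anticommuting symmetric involutions.

The real Clifford algebra with nine generators of square 1 has two irreducible modules. Both have dimension 16, and they differ by the sign of the generators. Equivalent representations with symmetric generators are orthogonally equivalent. An orthogonal change of $y$ therefore makes $M=M_0$. This argument applies to every regular vector.

(iii) We verify the hypothesis of Lemma 4(b) for $S$. Let $\Lambda$ be an octonionic line, and let $A\in M_0$ be positive semidefinite with kernel $W=\mathbf R\oplus\Lambda$ in $\mathbf R^{17}$. Fix $z\in\mathbf R^{17}$. For small $t$ the vector $x+tz$ is regular. Choose smooth curves $B(t),P(t)\in L^{x+tz}$ with $B(0)=A$ and $P(0)=|y|^2$.

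Let $\mu(t)$ be the least eigenvalue of $B(t)$ relative to $P(t)$ on $\{\zeta=0\}$. By (ii) it has multiplicity 8. It is thus the mean of the isolated group of eight eigenvalues near zero, so it is smooth. The curve $A(t)=B(t)-\mu(t)P(t)$ satisfies

$$A(0)=A,\qquad A(t)\succeq0,\qquad A(t)(x+tz)=0$$

for small $t$ of both signs. Differentiation shows that the form $A'(0)\in L$ vanishes on $W$ and that $A'(0)x=-Az$.

As $z$ varies, $-Az$ runs through all $(0,c)$ with $c\perp\Lambda$. The form $A'(0)$ differs from the second form in (10) by a member of $M_0$. Hence $\langle c,S(y)\rangle$ is scalar on $\Lambda$.

Apply Lemma 4(b) and take $\zeta+\lambda(y)/2$ as the new coordinate $\zeta$. Now $L$ is spanned by $M_0$, all $\zeta\langle c,y\rangle$, and one form $\zeta^2+S_0(y)$, with a new $S_0$.

(iv) It remains to prove that $S_0\in M_0$. If not, then by Lemma 4(a) it is not scalar on some octonionic line $\Lambda$. After subtracting a multiple of $|y|^2$, we have $S_0|_\Lambda=\ell_1^2+\dots+\ell_h^2$ with independent linear forms $\ell_i$ and $1\le h\le7$.

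Put $W=\mathbf R\oplus\Lambda$. The space $L|_W$ is 9-convex by Corollary 1. It contains

$$\zeta^2+S_0-2\zeta\ell_1=(\zeta-\ell_1)^2+\ell_2^2+\dots+\ell_h^2,$$

whose kernel $W'$ has dimension $9-h\ge2$. On $W'$ the linear form $\zeta$ is nonzero and $|y|^2$ is positive definite. The space $L|_{W'}$ is spanned by $|y|^2$ and the products of $\zeta$ with all linear forms on $W'$. Hence

$$\dim W'<\dim L|_{W'}=10-h\le9.$$

This contradicts Corollary 1 for $L|_W$. ⋄

**Proof of Lemma 4** (a) Using the lines $v=0$ and $u=0$, subtract multiples of $|u|^2$ and $|v|^2$ to reduce the form to $\langle Bu,v\rangle$, with $B$ real linear. On the line $v=au$ it equals $|u|^2$ times a number depending linearly on $a$, say $\langle b,a\rangle$. Since $\langle bu,au\rangle=\langle b,a\rangle|u|^2$, we get $\langle Bu-bu,au\rangle=0$ for all $a$. For $u\ne0$ the products $au$ fill $\mathbf O$. Hence $Bu=bu$.

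(b) Write $S=(S_1,S_2)$ and $S_i=P_i(u)+B_i(u,v)+Q_i(v)$, with $P_i,Q_i$ quadratic and $B_i$ bilinear. For quadratic mappings of one octonion variable $u$, let $\equiv$ denote equality modulo mappings $|u|^2c$, $c\in\mathbf O$. The hypothesis for the line $v=au$ says that

$$S_2(u,au)-aS_1(u,au)\equiv0.$$

The terms of degrees 0 and 1 in $a$ give

$$P_2\equiv0,\qquad B_2(u,au)\equiv aP_1(u).\tag{11}$$

Complexify these polynomial identities, extending $|u|^2$ as a quadratic form. Let $u\ne0$ satisfy $|u|^2=0$, and put $z=P_1(u)$. For any $b$, the element $a=b\bar u$ satisfies $au=0$. So (11) gives $(b\bar u)z=0$. In terms of right multiplications, $R_zR_{\bar u}=0$. Transposing, we also get $R_uR_{\bar z}=0$.

The map $z\wedge u\mapsto R_zR_{\bar u}-R_uR_{\bar z}$ is a nonzero multiple of a half-spin representation of the simple Lie algebra $\mathfrak{so}(8,\mathbf C)$, so it is injective. Consequently $P_1(u)\wedge u=0$ whenever $|u|^2=0$.

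Let $P^1,\dots,P^8$ be the components of $P_1$. In the graded domain $\mathbf C[u_1,\dots,u_8]/(|u|^2)$ we have shown that $u_1P^i=u_iP^1$. The ideal $(u_1)$ is prime, because $u_2^2+\dots+u_8^2$ is irreducible, and it does not contain $u_2$. Hence $P^1=\lambda_1u_1$ for a linear form $\lambda_1$, and then $P^i=\lambda_1u_i$ for all $i$. Taking real parts, we obtain $P_1(u)\equiv\lambda_1(u)u$ with $\lambda_1$ real.

Exchanging $u$ and $v$ gives $Q_1\equiv0$ and $Q_2(v)\equiv\lambda_2(v)v$. Put $\lambda(y)=\lambda_1(u)+\lambda_2(v)$. The mapping $\lambda(y)y$ satisfies the hypothesis, and so does any mapping with components in $M_0$. Subtracting $\lambda(y)y$ and constant vectors multiplied by $|u|^2$ and $|v|^2$, we may assume that all $P_i$ and $Q_i$ vanish.

Now (11) and its counterpart read $B_2(u,au)\equiv0$ and $B_1(av,v)\equiv0$. Thus every component of $S$ is scalar on every octonionic line, and (a) applies. ⋄

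**Remark** Uniqueness fails for $k=5$. On $\mathbf R^{4m-3}$, $m\ge2$, examples 1 and 2 both attain the bound. Their positive semidefinite members form the nonisomorphic cones of squares of $\mathrm{Herm}(m,\mathbf H)$ and $\mathrm{Herm}(2m-1,\mathbf R)$.

## 7 Concluding remarks

Among definite spaces, the Jordan-algebraic convexity theorems of [F] have the largest possible dimension once one coordinate is made real. The exceptional space is characterized by this property. For any fixed number of equations and any fixed rank, the rank estimates over $\mathbf R$, $\mathbf C$ and $\mathbf H$ already give the largest dimension up to a term linear in $n$. We have not determined this term in general. Definiteness is used in both Lemma 1 and Theorem 1, and we make no claim about spaces without a positive definite member.
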